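\documentclass[12pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
 \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\p}{\mathbb{P}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\hQ}{\widehat{\bm Q}}
\newcommand{\hJ}{\widehat{\bm J}_r}
\newcommand{\D}{\bm\Delta}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\title[A Short Proof of Tensor Recovery]{A Short Proof of Tensor Recovery in High-Dimensional Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
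The $k$-tensor Ising model describes $p$ binary variables that interact in groups of size $k$. Liu, Mukherjee and Biswas proved that, under eigenvalue and incoherence conditions, node-wise $\ell_1$-regularized logistic regression recovers the signed support of the interaction tensor from $n=\Omega((k!)^8d^3\log\binom{p-1}{k-1})$ samples, where $d$ is the maximum degree, provided that no interaction is too weak. We give a short, self-contained proof of their theorem. An elementary inequality for the hyperbolic tangent shows that the linearization error in the optimality conditions is a small multiple of the estimation error, however large the latter may be. This removes the preliminary consistency argument. Linearizing with the population Fisher matrix also removes the transfer of incoherence from the population to the sample. The proof gives more than the original statement: $n=\Omega((k!)^4d^2\log\binom{p-1}{k-1})$ samples suffice, and no upper eigenvalue bound is needed.
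\end{abstract}

\maketitle

\section{Introduction}\label{int}

The Ising model originated in the study of magnetism \cite{ising}, and is now a standard model for dependent binary data. Its structure learning problem asks for the graph of interactions, given independent samples. Ravikumar, Wainwright and Lafferty \cite{rwl} showed that an $\ell_1$-regularized logistic regression of each spin on the others recovers a graph with $p$ nodes and maximum degree $d$ from $\Omega(d^3\log p)$ samples, under eigenvalue and incoherence conditions. Jalali et al.\ \cite{jjr} obtained the rate $d^2\log p$ for a greedy algorithm. Vuffray et al.\ \cite{vmlc} and Wu et al.\ \cite{wsd} dispensed with incoherence by thresholding an estimate of the couplings. These later results do not describe the support of the penalized minimizer itself.

Tensor Ising models allow groups of more than two spins to interact. Mukherjee et al.\ \cite{msb} studied the estimation of a scalar parameter in such models from a single sample. Liu, Mukherjee and Biswas \cite{lmb} extended the theorem of \cite{rwl} to tensors of arbitrary order, and their result is the subject of this paper. Liu and Mukherjee \cite{lm} later gave tensor learning guarantees of a different kind, with a sample size exponential in the degree and the interaction strength.

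The proofs in \cite{rwl,lmb} use the primal-dual witness method \cite{wsharp}, in two stages. The first stage assumes that the sample matrices satisfy the eigenvalue and incoherence conditions. It confines the estimator to a small ball by controlling the Hessian throughout that ball, and then bounds a quadratic Taylor remainder. The second stage derives the sample conditions from the population ones by a matrix perturbation analysis, which raises the sample size from order $d^2$ to order $d^3$. Bach \cite{bach}, Lee et al.\ \cite{lst} and Li et al.\ \cite{lsrc} gave other treatments of the first stage. Their incoherence hypotheses concern the sample Hessian, so the second stage is still needed to apply them here.

We keep the witness, but need neither the confinement to a ball nor the incoherence of the sample Hessian. The only tools are the mean value theorem, Hoeffding's inequality and the optimality conditions of an $\ell_1$-penalized convex program.

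\subsection{The Tensor Recovery Problem}
Let $p\geq4$, $2\leq k\leq p-1$ and $[p]:=\{1,\ldots,p\}$. Let $\bm J$ be a symmetric $k$-fold tensor whose entries vanish whenever two indices coincide, so that we may write $J_{\bm e}$ for a $k$-subset $\bm e$ of $[p]$. We observe independent samples $\bm x^{(1)},\ldots,\bm x^{(n)}$ from
\begin{equation}\label{model}
\p_{\bm J}(\bm x)\propto\exp\Big(\sum_{(r_1,\ldots,r_k)\in[p]^k}J_{r_1,\ldots,r_k}x_{r_1}\cdots x_{r_k}\Big)\qquad(\bm x\in\{-1,1\}^p),
\end{equation}
and write $\hE$ for the average over these samples. The hyperedge set is $E:=\{\bm e:J_{\bm e}\neq0\}$, and $d$ is the largest number of hyperedges through one node.

Fix a node $r$. Let $T_r$ be the collection of $(k-1)$-subsets of $[p]\setminus\{r\}$, and put
\[
N:=|T_r|=\binom{p-1}{k-1},\qquad \bm J_r:=(J_{s\cup\{r\}})_{s\in T_r},\qquad \bm U:=\Big(k!\prod_{j\in s}X_j\Big)_{s\in T_r}.
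\]
Note that $N\geq p-1\geq3$. The support $S\subseteq T_r$ of $\bm J_r$ has at most $d$ elements. We identify the \textit{signed neighborhood} $\mathcal N^\pm(r)$ with the vector $\sgn(\bm J_r)$, where $\sgn(0):=0$.

Each hyperedge occurs $k!$ times in \eqref{model}, so
\begin{equation}\label{cond}
\p_{\bm J}(X_r\mid\bm X_{\setminus r})=\frac{\exp(X_r\bm J_r^\top\bm U)}{2\cosh(\bm J_r^\top\bm U)}\quad\text{and}\quad\mathbb E_{\bm J}[X_r\mid\bm X_{\setminus r}]=\tanh(\bm J_r^\top\bm U).
\end{equation}
The estimate $\widehat{\mathcal N}^\pm(r)$ of \cite{lmb} is the sign vector of a solution of the penalized pseudolikelihood problem
\begin{equation}\label{lasso}
\min_{\bm\theta\in\mathbb R^{T_r}}\ \ell(\bm\theta)+\lambda\|\bm\theta\|_1,\qquad\ell(\bm\theta):=\hE\big[\log(2\cosh(\bm\theta^\top\bm U))-X_r\bm\theta^\top\bm U\big].
\end{equation}

\subsection{Assumptions}
Both of our assumptions are taken from \cite{lmb}. They concern the population Fisher matrix at the node $r$:
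\[
\bm Q:=-\mathbb E_{\bm J}\big[\nabla^2_{\bm J_r}\log\p_{\bm J}(X_r\mid\bm X_{\setminus r})\big]=\mathbb E_{\bm J}\big[\sech^2(\bm J_r^\top\bm U)\,\bm U\bm U^\top\big].
\]

\begin{assumption}[Dependency Condition]\label{dep}
The smallest eigenvalue of $\bm Q_{SS}$ is at least $C_{\min}>0$.
\end{assumption}

The dependency condition of \cite{lmb} also bounds the largest eigenvalue of the matrix $(k!)^{-2}\,\mathbb E_{\bm J}[\bm U\bm U^\top]$ by a constant $D_{\max}$. We do not assume this.

\begin{assumption}[Incoherence Condition]\label{inc}
For some $\alpha\in(0,1]$,
\[
\vertiii{\bm Q_{S^cS}\bm Q_{SS}^{-1}}_\infty\leq1-\alpha,
\]
where $\vertiii{\cdot}_\infty$ is the largest absolute row sum.
\end{assumption}

Conditions on empty matrices are regarded as true, and empty vectors have norm zero.

\subsection{Organization}
Section \ref{thres} states the results, compares them with those of \cite{lmb}, and explains the idea of the proof. Section \ref{proofs} proves them, and Section \ref{disc} contains closing comments. The two lemmas that we use are proved in the appendix.

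\section{Theoretical Results}\label{thres}

The following theorem contains \cite[Theorem 1]{lmb}, as we check in Remark \ref{compare}.

\begin{theorem}\label{thm1}
Let Assumptions \ref{dep} and \ref{inc} hold at the node $r$. Fix any $c\geq16/\alpha$, and suppose that
\begin{equation}\label{scaling}
\lambda=c\,k!\sqrt{\frac{\log N}{n}}\quad\text{and}\quad n\geq L\,(k!)^4d^2\log N,\quad\text{where}\quad L:=\Big(\frac{12c}{\alpha C_{\min}}\Big)^2.
\end{equation}
Then, with probability at least $1-3N^{-6}$, both of the following hold.
\smallskip

\noindent(a) The problem \eqref{lasso} has exactly one solution $\hJ$.
\smallskip

\noindent(b) This solution vanishes outside $S$, and
\[
\|\hJ-\bm J_r\|_2\leq\frac{5}{3C_{\min}}\lambda\sqrt d.
\]
In particular, $\widehat{\mathcal N}^\pm(r)$ contains no false hyperedge, and it contains, with the correct sign, every hyperedge $\bm e\ni r$ with $|J_{\bm e}|\geq2\lambda\sqrt d/C_{\min}$.
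\end{theorem}

A union bound over the $p\leq N+1\leq4N/3$ nodes gives recovery of the whole signed support.

\begin{corollary}\label{cor1}
Suppose that the hypotheses of Theorem \ref{thm1} hold at every node, and that $|J_{\bm e}|\geq2\lambda\sqrt d/C_{\min}$ for all $\bm e\in E$. Then
\[
\p\big(\widehat{\mathcal N}^\pm(r)=\mathcal N^\pm(r)\text{ for all }r\in[p]\big)\geq1-4N^{-5},
\]
which tends to $1$ as $p\to\infty$.
\end{corollary}

\subsection{Sketch of Proof}
As in \cite{wsharp,rwl,lmb}, we solve \eqref{lasso} over the vectors supported on $S$, and show that the result also solves the full problem. Let $\D$ be the error of this restricted solution, and let $\bm G:=\nabla\ell(\bm J_r+\D)-\nabla\ell(\bm J_r)$. The usual bound on the Taylor remainder of $\bm G$ is of order $\|\D\|_2^2$, which helps only after $\D$ has been shown to be small. We bound the remainder by $2k!\,\D^\top\bm G$ instead. The optimality conditions make $\bm G$ of order $\lambda$ on $S$, so the remainder is of order $k!\lambda\|\D\|_1$. Replacing the sample Hessian by $\bm Q$ costs an error of the same order. Both errors are linear in $\|\D\|_1$ with a small coefficient, and can be absorbed. The outcome is the single inequality \eqref{key}. Its coordinates in $S$ give the error bound, and its coordinates in $S^c$ exclude false hyperedges.

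The ingredients have precedents. The inequality for $\tanh$ behind our remainder bound is an integrated form of the self-concordance property exploited by Bach \cite{bach}, and similar comparisons are used for logistic bandits \cite{afc}. The quantity $\D^\top\bm G$ is the symmetrized Bregman divergence, which Huang and Zhang \cite[Lemma 1]{hz} bound through the optimality conditions as we do. Entrywise comparison of sample and population matrices is a standard device \cite{vdgb}. A witness built on the population Hessian appears in \cite{rwry} for Gaussian models, where the Hessian is not random. The uniqueness argument through fitted values is also standard \cite{tib}. What we add is the use of $\D^\top\bm G$ to control the remainder globally, which lets these pieces close in one step.

\begin{remark}\label{compare}
Theorem 1 of \cite{lmb} takes $\lambda\propto k!\sqrt{\log N/n}$, and its proof fixes the constant as $c=16(2-\alpha)/\alpha$. This is at least $16/\alpha$, so Theorem \ref{thm1} covers it. The hypothesis there is $n>L(k!)^8d^3\log N$ for some $L$ independent of $(n,p,d,k)$, and with our $L$ this implies \eqref{scaling}. The conclusions there are uniqueness, the exclusion of false hyperedges, and the inclusion of those with $|J_{\bm e}|\geq10\lambda\sqrt d/C_{\min}$. These follow from (a) and (b). Finally, the failure probability there is $Me^{-h(n,d,k)}$, where $M$ is a constant and $h(n,d,k)$ is the minimum of $\log N$ and a second quantity. Since $3N^{-6}\leq3e^{-h(n,d,k)}$, that bound holds with $M=3$.
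\end{remark}

\section{Proofs of the Main Results}\label{proofs}

The loss $\ell$ is smooth, convex and nonnegative. Hence, for any $A\subseteq T_r$, the objective in \eqref{lasso} attains its minimum over the vectors supported on $A$. Such a vector $\bm\theta$ is a minimizer if and only if, for every $s\in A$,
\begin{equation}\label{kkt}
|\nabla_s\ell(\bm\theta)|\leq\lambda,\quad\text{and}\quad\nabla_s\ell(\bm\theta)=-\lambda\sgn(\theta_s)\ \text{ if }\theta_s\neq0.
\end{equation}
The gradient of the loss and the sample Fisher matrix are
\[
\nabla\ell(\bm\theta)=\hE\big[(\tanh(\bm\theta^\top\bm U)-X_r)\,\bm U\big]\quad\text{and}\quad\hQ:=\hE\big[\sech^2(\bm J_r^\top\bm U)\,\bm U\bm U^\top\big].
\]

\subsection{Some Technical Lemmas}
The first lemma is deterministic, and places no restriction on the size of $\D$.

\begin{lem}\label{lemrem}
For every $\D\in\mathbb R^{T_r}$, the vector $\bm G:=\nabla\ell(\bm J_r+\D)-\nabla\ell(\bm J_r)$ satisfies
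\[
\|\bm G-\hQ\D\|_\infty\leq2k!\,\D^\top\bm G.
\]
\end{lem}

The second lemma is the only probabilistic step.

\begin{lem}\label{lemconc}
For $\lambda$ as in Theorem \ref{thm1}, with probability at least $1-3N^{-6}$,
\begin{equation}\label{good}
\|\nabla\ell(\bm J_r)\|_\infty\leq\frac{\alpha\lambda}{4}\quad\text{and}\quad\max_{s,s'\in T_r}|\widehat Q_{ss'}-Q_{ss'}|\leq\frac{k!\lambda}{4}.
\end{equation}
\end{lem}

Their proofs are in Appendices \ref{aprem} and \ref{apconc}.

\subsection{Recovery Under Population Assumptions}
We now prove Theorem \ref{thm1}, working on the event \eqref{good}. The condition on $n$ in \eqref{scaling} says exactly that
\begin{equation}\label{small}
\frac{3k!\lambda d}{C_{\min}}\leq\frac\alpha4.
\end{equation}
By Assumption \ref{dep} and $|S|\leq d$, every vector $\bm v$ supported on $S$ satisfies
\begin{equation}\label{norms}
\|\bm v\|_2\leq\frac{\sqrt d}{C_{\min}}\|(\bm Q\bm v)_S\|_\infty\quad\text{and}\quad\|\bm v\|_1\leq\frac{d}{C_{\min}}\|(\bm Q\bm v)_S\|_\infty.
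\end{equation}

Let $\hJ$ minimize the objective in \eqref{lasso} over the vectors supported on $S$, and put
\[
\D:=\hJ-\bm J_r,\qquad\bm G:=\nabla\ell(\hJ)-\nabla\ell(\bm J_r),\qquad t:=\|(\bm Q\D)_S\|_\infty.
\]
By \eqref{kkt} and \eqref{good}, $\|\bm G_S\|_\infty\leq\frac54\lambda$. As $\D$ is supported on $S$, this gives $\D^\top\bm G\leq\frac54\lambda\|\D\|_1$. Using Lemma \ref{lemrem} and \eqref{good}, and then \eqref{norms} and \eqref{small}, we obtain
\begin{align}
\|\nabla\ell(\hJ)-\bm Q\D\|_\infty
&\leq\|\nabla\ell(\bm J_r)\|_\infty+\|\bm G-\hQ\D\|_\infty+\|(\hQ-\bm Q)\D\|_\infty\notag\\
&\leq\frac{\alpha\lambda}4+\Big(\frac52+\frac14\Big)k!\lambda\|\D\|_1\notag\\
&\leq\frac\alpha4(\lambda+t).\label{key}
\end{align}

\noindent\textit{The coordinates in $S$.}
Here $|\nabla_s\ell(\hJ)|\leq\lambda$, so \eqref{key} gives $t\leq\lambda+\frac\alpha4(\lambda+t)$. Therefore
\begin{equation}\label{tbound}
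t\leq\frac{4+\alpha}{4-\alpha}\,\lambda\leq\frac53\lambda,
\end{equation}
and \eqref{norms} yields the bound on $\|\D\|_2$ stated in (b).
\smallskip

\noindent\textit{The coordinates in $S^c$.}
Since $(\bm Q\D)_{S^c}=\bm Q_{S^cS}\bm Q_{SS}^{-1}(\bm Q\D)_S$, Assumption \ref{inc}, \eqref{key} and \eqref{tbound} show that, for every $s\in S^c$,
\begin{equation}\label{strict}
|\nabla_s\ell(\hJ)|\leq(1-\alpha)t+\frac\alpha4(\lambda+t)\leq\frac{4-\alpha-\alpha^2}{4-\alpha}\,\lambda<\lambda.
\end{equation}
Thus $\hJ$ satisfies \eqref{kkt} for all $s\in T_r$, and solves \eqref{lasso}.
\smallskip

\noindent\textit{Uniqueness.}
Let $\hJ+\bm v$ be any solution of \eqref{lasso}. Then $\bm v^\top\bm U=0$ at every sample, since otherwise the strict convexity of $\log\cosh$ would give the midpoint $\hJ+\bm v/2$ a smaller objective value. It follows that $\nabla\ell(\hJ+\bm v)=\nabla\ell(\hJ)$ and $\hQ\bm v=\bm 0$. By \eqref{kkt} and \eqref{strict}, the first identity forces $\bm v$ to be supported on $S$. By \eqref{norms}, \eqref{good} and \eqref{small}, the second then gives
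\[
\|\bm v\|_1\leq\frac d{C_{\min}}\|(\bm Q-\hQ)\bm v\|_\infty\leq\frac{k!\lambda d}{4C_{\min}}\|\bm v\|_1\leq\frac1{48}\|\bm v\|_1.
\]
Hence $\bm v=\bm0$, which proves (a).

Finally, a nonzero entry of $\bm J_r$ of size at least $2\lambda\sqrt d/C_{\min}$ is larger in absolute value than $\|\D\|_2$, so the corresponding entry of $\hJ$ has the same sign. This finishes the proof of (b), and of Theorem \ref{thm1}.\qed

\section{Discussion}\label{disc}

The proof in \cite{lmb} rests on seven lemmas. Its uniqueness lemma, score bound and remainder bound have short counterparts above. Its local consistency lemma is replaced by the rearrangement \eqref{tbound}. Its three lemmas on the eigenvalues, inverses and incoherence of sample matrices are replaced by the entrywise bound in \eqref{good}. The gains in the statement come from the same changes: the constant $D_{\max}$ served only to bound Taylor remainders, and the third power of $d$ came from establishing sample incoherence.

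For $k=2$, Theorem \ref{thm1} gives the rate $d^2\log p$ under population assumptions, whereas \cite{rwl} reaches that rate under assumptions on the sample matrices. For general $k$, the remaining factor $(k!)^4$ reflects the normalization in \eqref{model}. Indeed, the Fisher matrix for the parameter $k!\bm J_r$ is $\bm Q/(k!)^2$, and $(k!)^4/C_{\min}^2$ is the inverse square of its eigenvalue bound. We do not know whether the power $d^2$ can be lowered for this estimator under Assumptions \ref{dep} and \ref{inc} alone.

\appendix

\section{Proof of Lemma \ref{lemrem}}\label{aprem}

For each sample, write $a:=\bm J_r^\top\bm U$, $u:=\D^\top\bm U$ and $g:=\tanh(a+u)-\tanh a$. By the mean value theorem, $g=u\sech^2b$ for some $b$ between $a$ and $a+u$. Since $\sech^2=1-\tanh^2$, and $\tanh$ is increasing with values in $(-1,1)$,
\[
|g-u\sech^2a|=|u|\,|\tanh^2b-\tanh^2a|\leq2|u|\,|\tanh b-\tanh a|\leq2ug.
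\]
Now $\bm G=\hE[g\,\bm U]$ and $\hQ\D=\hE[u\sech^2(a)\,\bm U]$, and every entry of $\bm U$ is $\pm k!$. Hence
\[
\|\bm G-\hQ\D\|_\infty\leq2k!\,\hE[ug]=2k!\,\D^\top\bm G,
\]
as claimed.\qed

\section{Proof of Lemma \ref{lemconc}}\label{apconc}

Hoeffding's inequality \cite[Theorem 2]{hoeff} states that an average of $n$ independent variables with values in $[-B,B]$ differs from its mean by more than $\varepsilon$ with probability at most $2\exp(-n\varepsilon^2/(2B^2))$. Take $\varepsilon=B\alpha\lambda/(4k!)$. Since $c\geq16/\alpha$, we have $\varepsilon\geq4B\sqrt{\log N/n}$, so this probability is at most $2N^{-8}$.

Each $\widehat Q_{ss'}$ is such an average, with mean $Q_{ss'}$, $B=(k!)^2$ and $\varepsilon\leq k!\lambda/4$. Conditionally on $\bm x^{(1)}_{\setminus r},\ldots,\bm x^{(n)}_{\setminus r}$, each $\hE[X_rU_s]$ is also such an average, with $B=k!$ and $\varepsilon=\alpha\lambda/4$. By \eqref{cond}, its deviation from its conditional mean is $-\nabla_s\ell(\bm J_r)$. A union bound shows that \eqref{good} fails with probability at most $2(N^2+N)N^{-8}\leq3N^{-6}$.\qed

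\end{document}
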